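\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sr}{\operatorname{sr}}

\title{On the Critical Prediction Horizon for Cheap Control of Minimum-Phase Systems with Linear Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Receding horizon control with running cost $|y|^2+\epsilon|u|^2$ and no terminal conditions is known to stabilize a class of minimum-phase systems with any prescribed horizon, provided $\epsilon$ is small enough. We determine how the required horizon scales with $\epsilon$. We consider square systems which have a global normal form with linear growth and are exponentially minimum-phase in a Lyapunov sense. The outputs may have different relative degrees, and strict feedback form is not required. If $r$ is the largest relative degree and $\epsilon$ is small, then every horizon $T\geq K\epsilon^{1/(2r)}$ gives global exponential stability, at a rate independent of $\epsilon$, under every sampling schedule with intervals at most $T$. For $r\geq2$ the order of this threshold is optimal for every system in the class. A small multiple of $\epsilon^{1/(2r)}$ makes the origin unstable, with a constant sampling interval if $r\geq3$ and with a periodic schedule if $r=2$. For $r=1$ the shorter horizons $T\geq K\epsilon$ suffice, and this order is optimal when the linearized drift has an eigenvalue with positive real part.
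\end{abstract}

\section{Introduction}

Optimal control lets a designer describe a stabilizing controller through a cost function and leave its construction to an algorithm. Receding horizon control (RHC) and value iteration (VI) are two standard algorithms for this purpose. Both replace the infinite horizon problem by a finite one, and their workload grows with the prediction horizon $T$. How large $T$ must be before the closed loop is stable depends on the cost.

Westenbroek, Siththaranjan, Sarwari, Tomlin and Sastry \cite{source} studied this dependence for the running cost $|y|^2+\epsilon|u|^2$, where $y$ is an output selected by the designer. Their main result for minimum-phase (MP) systems \cite[Theorem 2]{source} says that, for a fixed horizon and sampling interval $T\geq\Delta t>0$, RHC is globally exponentially stabilizing once $\epsilon$ is small enough. It concerns square, exponentially MP systems with linear growth, in strict feedback form, whose outputs share one relative degree. The theorem does not quantify the admissible $\epsilon$, and allows it to depend on $\Delta t$. Its authors leave unequal relative degrees open, and they point to peaking as an obstacle to dropping the strict feedback form.

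The question we address is quantitative: for a given small $\epsilon$, where is the threshold above which all horizons are stabilizing, and which features of the system determine it?

Two bodies of work bear on this question. The first is the theory of RHC without terminal conditions. Horizon bounds for positive definite costs are available with variable re-planning times \cite{gpsw} and in continuous time \cite{reble,worthmann}. For semidefinite costs, Grimm et al.\ \cite{grimm} obtain a Lyapunov function by adding a detectability storage function to the value function, a construction we also use. Sharper discrete-time bounds appear in \cite{kzg}, and \cite{azmi} treats semidefinite costs in continuous time with sampling times selected online. For unconstrained discrete-time MP systems with no input penalty, a horizon exceeding the input-output delay suffices \cite{kma}. In continuous time, predictive controllers based on truncated Taylor expansions can lose stability at high relative degree \cite{chen}.

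The second is the theory of cheap control, which describes the infinite horizon problem as $\epsilon\to0$ \cite{saberi,seron}. It shows that an output of relative degree $r_j$ is regulated on the time scale $\epsilon^{1/(2r_j)}$, so that unequal relative degrees produce several fast time scales \cite{sannuti}. To our knowledge, neither body of work determines the order of the stabilizing horizon for continuous-time MP systems.

We do so for square systems with a global normal form of linear growth which satisfy a Lyapunov form of the MP property (Assumptions \ref{asm:growth} and \ref{asm:mp}). Let $r$ be the largest relative degree. For small $\epsilon$, every $T\geq K\epsilon^{1/(2r)}$ is globally exponentially stabilizing, uniformly over all sampling schedules. This needs neither equal relative degrees nor strict feedback form. When $r\geq2$ we prove a matching lower bound for every system in the class, including passively stable ones. It uses a constant sampling interval when $r\geq3$ and a periodic schedule when $r=2$. When $r=1$ the cheap control time scale $\sqrt\epsilon$ gives the wrong answer: all $T\geq K\epsilon$ are stabilizing, and this order is optimal if the linearized drift is exponentially unstable.

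\section{Receding Horizon Control, Sampling Schedules, and Value Iteration}

We consider square systems
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad y=h(x),
\end{equation}
with $x\in\R^n$ and $u,y\in\R^q$. We write $|\cdot|$ for Euclidean and induced norms, $\|\cdot\|$ for the $L^2$ norm, and $\sr$ for the spectral radius.

\subsection{Costs and Value Functions}

For $\epsilon>0$ and $T\in(0,\infty]$ define
\begin{equation*}
\ell=|y|^2+\epsilon|u|^2,\qquad V_T(x_0)=\inf_{u\in L^2}\int_0^T\ell\,dt,
\end{equation*}
where $x(0)=x_0$. For finite $T$, we call a minimizing input together with its trajectory a \emph{plan} of horizon $T$. Plans exist under Assumption \ref{asm:growth} below, because a minimizing sequence has a subsequence whose inputs converge weakly and whose trajectories converge uniformly. They need not be unique. By density, a minimizer among bounded inputs, as used in \cite{source}, is also a plan.

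Every tail of a plan is a plan. Moreover, for $0<\Delta\leq T$, following a plan from time $\Delta$ to time $T$ and then acting optimally for a further time $\Delta$ shows that
\begin{equation}\label{eq:shift}
V_T(x(\Delta))\leq V_T(x(0))-\int_0^\Delta\ell\,dt+V_\Delta(x(T)).
\end{equation}

\subsection{Receding Horizon Control}

A \emph{schedule} is a sequence $0=t_0<t_1<\cdots$ with $t_k\to\infty$ and $t_{k+1}-t_k\leq T$. At time $t_k$, RHC selects a plan of horizon $T$ from the current state and follows it until $t_{k+1}$. Constant sampling means $t_k=k\Delta t$. All our results hold for every selection of plans.

The \emph{critical horizon} $T^*(\epsilon)$ is the infimum of those $T_0>0$ such that RHC is globally exponentially stabilizing for every $T\geq T_0$ and every schedule. We use a threshold because stability need not be monotone in $T$.

\subsection{Relation to Value Iteration}

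Started from the zero function with time step $\Delta t$, VI produces $V_{k\Delta t}$ after $k$ Bellman updates. The minimizers in the $k$-th update define the RHC law with $T=k\Delta t$ and constant sampling interval $\Delta t$ (see \cite[Section II-C]{source}). Bounds on the horizon are therefore also bounds on the number of iterations.

\section{Nonlinear Geometry and the Cheap Control Scaling}

\subsection{Normal Form and Structural Assumptions}

We suppose that \eqref{eq:sys} has vector relative degree $(r_1,\dots,r_q)$ and a global normal form
\begin{equation}\label{eq:normal}
\begin{aligned}
\dot\xi_j&=F_j\xi_j+G_jv_j,\qquad y_j=H_j\xi_j,\qquad j=1,\dots,q,\\
v&=b(x)+A(x)u,\\
\dot\eta&=d(x)+P(x)u.
\end{aligned}
\end{equation}
Here $\xi_{j,k}=y_j^{(k-1)}$ for $1\leq k\leq r_j$, and $(F_j,G_j,H_j)$ is a chain of $r_j$ integrators. We identify $x$ with $(\xi,\eta)$ and set $r=\max_jr_j$.

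\begin{assumption}\label{asm:growth}
The maps $b,A,d,P$ are continuously differentiable, and there is $L>0$ such that $|b(x)|+|d(x)|\leq L|x|$ and $|A(x)|,|A(x)^{-1}|,|P(x)|\leq L$ for all $x$.
\end{assumption}

We express the MP property by a dissipation inequality, in the spirit of output-input stability \cite{lms}.

\begin{assumption}\label{asm:mp}
After enlarging $L$ if necessary, there is a continuously differentiable $W\colon\R^n\to[0,\infty)$ such that, for all $x$ and $u$,
\begin{equation*}
W\leq L|x|^2,\qquad|\eta|^2\leq L(W+|\xi|^2),\qquad\dot W\leq-|\eta|^2+L|\xi|(|\xi|+|u|).
\end{equation*}
\end{assumption}

If there are no $\eta$ coordinates, $W=0$ will do. In general, put $\hat P=PA^{-1}$ and $\hat d=d-\hat Pb$, so that $\dot\eta=\hat d+\hat Pv$. The zero dynamics are $\dot\eta=f_0(\eta):=\hat d(0,\eta)$. From now on, $c$ and $C$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on the system.

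\begin{proposition}\label{prop:class}
Let Assumption \ref{asm:growth} hold. Suppose that a continuously differentiable $W_0$ satisfies
\begin{equation}\label{eq:W0}
c|\eta|^2\leq W_0\leq C|\eta|^2,\qquad|\nabla W_0|\leq C|\eta|,\qquad\nabla W_0\cdot f_0\leq-c|\eta|^2.
\end{equation}
Then Assumption \ref{asm:mp} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $P=0$ and $|d(\xi,\eta)-d(0,\eta)|\leq C|\xi|$;
\item[(b)] $\hat d$ is globally Lipschitz and $|\partial\hat P/\partial x|\leq C/(1+|x|)$.
\end{enumerate}
\end{proposition}

The strict feedback systems of \cite{source} have $\dot\eta=f_0(\eta)+g_0(\eta)y$ with $g_0$ bounded, and fall under (a). In making this comparison we read ``exponentially MP'' as \eqref{eq:W0}. A function $W_0$ exists whenever the zero dynamics are globally exponentially stable and $f_0$ has a bounded Jacobian \cite[Theorem 4.14]{khalil}. Exponential stability and linear growth alone do not ensure robustness even to exponentially decaying inputs \cite{teel}. Case (a) also lets the output derivatives drive $\eta$, and case (b) lets the input do so. Every linear MP system with a vector relative degree falls under (b).

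\subsection{A Representation with Several Time Scales}

For $\epsilon\leq1$ we apply the usual cheap control scaling to each output separately:
\begin{equation*}
\tau_j=\epsilon^{1/(2r_j)},\qquad\tau=\max_j\tau_j=\epsilon^{1/(2r)},\qquad z_{j,k}=\tau_j^{k-1}\xi_{j,k}.
\end{equation*}
The output dynamics become
\begin{equation}\label{eq:fast}
\tau_j\dot z_j=F_jz_j+G_j\sqrt\epsilon\,v_j,\qquad y_j=H_jz_j.
\end{equation}
We measure the state with the quadratic forms
\begin{equation*}
\sigma=\sum_j|z_j|^2,\qquad Z=\sum_j\tau_j|z_j|^2,\qquad w=\epsilon|\eta|^2,\qquad N=Z+w,
\end{equation*}
and write $\sigma(t)$ for $\sigma(x(t))$, and similarly for the others. Since $\epsilon|\xi_j|^2\leq\tau_j^2|z_j|^2$, we have
\begin{equation}\label{eq:compare}
\epsilon|\xi|^2\leq\tau Z\leq\tau^2\sigma,\qquad\epsilon|x|^2\leq N\leq|x|^2,\qquad\epsilon|v|^2\leq C(\ell+N).
\end{equation}

\section{The Critical Horizon for Minimum-Phase Systems}

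We now state the results and indicate the main arguments. Complete proofs are in the Appendix.

\subsection{Performance Bounds}

The first lemma refines \cite[Lemmas 1 and 2]{source} by recording how each time scale contributes to the cost on a short horizon.

\begin{lemma}\label{lem:cost}
Let Assumptions \ref{asm:growth} and \ref{asm:mp} hold. For all sufficiently small $\epsilon$, all $s\in(0,\infty]$ and all $x$,
\begin{equation*}
V_s(x)\leq C\sum_j\min(s,\tau_j)|z_j|^2+C\min(s,1)\,w.
\end{equation*}
In particular, $V_s\leq CN$.
\end{lemma}

To use \eqref{eq:shift} with arbitrarily small $\Delta$, we must bound $\sigma$ at the end of a plan. A bound on $N$ is not enough, because $N$ gives the faster outputs the small weights $\tau_j$.

\begin{lemma}\label{lem:plan}
Let Assumptions \ref{asm:growth} and \ref{asm:mp} hold. For all sufficiently small $\epsilon$, every plan of any horizon $T$ satisfies
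\begin{align}
N(t')+\int_t^{t'}(\sigma+w+\ell)&\leq CN(t),&&0\leq t\leq t'\leq T,\label{eq:bounded}\\
\sigma(T)&\leq Ce^{-c(T-t)/\tau}\sigma(t)+CN(t),&&0\leq t\leq T-\tau.\label{eq:terminal}
\end{align}
\end{lemma}

Estimate \eqref{eq:terminal} is the main step. We bound the average cost over the last $\tau_j$ units of time, moving from the slowest scale to the fastest. At each scale we use the hole-filling iteration from elliptic regularity theory \cite{widman}. Its geometric gain absorbs the ratio between consecutive scales, so no negative power of $\epsilon$ appears.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{asm:growth} and \ref{asm:mp} hold. There are $c,C_1>0$ such that, for all sufficiently small $\epsilon$, every plan of horizon $T\geq2\tau$ and every $\Delta\in(0,T]$ satisfy
\begin{equation*}
V_T(x(\Delta))-V_T(x(0))\leq\int_0^\Delta\big[-\ell+C_1(\alpha\sigma+w)\big]dt,\qquad\alpha:=e^{-cT/\tau}+\tau.
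\end{equation*}
\end{lemma}

\subsection{Stability Results}

The error in Lemma \ref{lem:step} is an integral over the part of the plan that is actually applied. A storage function can absorb it whatever the value of $\Delta$, which gives our main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{asm:growth} and \ref{asm:mp} hold. There are $K,\bar\epsilon,M,\lambda>0$, depending only on the system, with the following property. For every $\epsilon\in(0,\bar\epsilon]$, every
\begin{equation*}
T\geq K\epsilon^{1/(2r)},
\end{equation*}
every schedule and every $x_0=(\xi_0,\eta_0)$, the RHC closed loop satisfies
\begin{equation}\label{eq:ges}
|x(t)|\leq M\epsilon^{-1/2}e^{-\lambda t}|x_0|,\qquad t\geq0,
\end{equation}
and, with $\alpha$ as in Lemma \ref{lem:step},
\begin{equation}\label{eq:perf}
\int_0^\infty\ell\,dt\leq(1+M\alpha)V_\infty(x_0)+M\epsilon|\eta_0|^2.
\end{equation}
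\end{theorem}

In the terms of \cite[Theorem 2]{source}, a horizon $T$ is stabilizing for all $\epsilon\leq\min\{\bar\epsilon,(T/K)^{2r}\}$, regardless of $\Delta t$. When $r=1$ the horizon may be much shorter still.

\begin{theorem}\label{thm:one}
Let Assumptions \ref{asm:growth} and \ref{asm:mp} hold with $r=1$. There are $K,\bar\epsilon,M,\lambda>0$ such that \eqref{eq:ges} holds for every $\epsilon\in(0,\bar\epsilon]$, every $T\geq K\epsilon$, every schedule and every $x_0$.
\end{theorem}

For $T\ll\sqrt\epsilon$, a single plan barely reduces the output. Repeated re-planning nevertheless acts like output feedback with gain of order $T/\epsilon$, and at relative degree one a large gain is enough.

\subsection{Instability Results and Fundamental Limitations}

At higher relative degree the same mechanism causes instability. We show this in three steps. Let $\Phi(t)x_0$ denote the optimal trajectory of horizon $T$ for the Jacobian linearization of \eqref{eq:normal} at the origin.

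\begin{lemma}\label{lem:lin}
Let Assumption \ref{asm:growth} hold, and fix $\epsilon$ and $T$. As $x_0\to0$, every plan differs from the plan of the linearization by $o(|x_0|)$, uniformly for the state and in $L^2$ for the input. If a schedule repeats the intervals $\Delta_1,\dots,\Delta_k$ periodically and $\sr(\Phi(\Delta_k)\cdots\Phi(\Delta_1))>1$, then the origin is unstable under RHC.
\end{lemma}

Next we reduce to a single chain of $r$ integrators, with matrices $(F,G,H)$. For $\gamma>0$ consider the scalar problem
\begin{equation}\label{eq:chain}
\min\int_0^1(\gamma y^2+\omega^2)\,dt,\qquad y^{(r)}=\omega.
\end{equation}
Let $\Psi_\gamma(\beta)$ map the initial state to the optimal state at time $\beta\in(0,1]$. Let $E$ be the matrix whose columns are the unit vectors $e_j\in\R^q$ with $r_j=r$. Put $R=E^\top(A(0)A(0)^\top)^{-1}E$, and fix an eigenvalue $R_1>0$ of $R$.

\begin{lemma}\label{lem:limit}
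Let Assumptions \ref{asm:growth} and \ref{asm:mp} hold. Fix $\theta>0$ and $\beta_1,\dots,\beta_k\in(0,1]$, and put $T=\theta\epsilon^{1/(2r)}$ and $\gamma=\theta^{2r}/R_1$. Then
\begin{equation*}
\liminf_{\epsilon\to0}\sr\big(\Phi(\beta_kT)\cdots\Phi(\beta_1T)\big)\geq\sr\big(\Psi_\gamma(\beta_k)\cdots\Psi_\gamma(\beta_1)\big).
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $\gamma=\delta^r$. In the coordinates $p_k=\delta^{1-k}y^{(k-1)}$, as $\delta\to0$ and uniformly in $\beta\in(0,1]$,
\begin{equation*}
\Psi_\gamma(\beta)=I+\delta\beta\big(F-\kappa(\beta)GH+O(\delta)\big),\qquad
\kappa(\beta):=\frac1\beta\int_0^\beta\frac{(1-t)^r}{r!}\,dt.
\end{equation*}
\end{lemma}

To leading order, then, a short horizon produces the closed loop $y^{(r)}=-\kappa y$ in rescaled time. For $r\geq3$ this is exponentially unstable. For $r=2$ it is an oscillator whose frequency depends on the sampling interval, and switching between two oscillators is a classical source of instability \cite{liberzon}.

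\begin{theorem}\label{thm:lower}
Let Assumptions \ref{asm:growth} and \ref{asm:mp} hold. There is $\theta_0>0$ such that the origin is unstable under RHC in each of the following cases.
\begin{enumerate}
\item[(i)] $r\geq3$, $T=\theta\epsilon^{1/(2r)}$ and $\Delta t=\beta T$. Here $\theta\in(0,\theta_0]$ and $\beta\in(0,1]$ are arbitrary, and $\epsilon$ is sufficiently small depending on them.
\item[(ii)] $r=2$, $T=\theta\epsilon^{1/4}$, and the schedule is a suitable periodic pattern of intervals $T$ and $T/2$. Here $\theta\in(0,\theta_0]$ is arbitrary, the pattern depends on $\theta$ but not on $\epsilon$, and $\epsilon$ is sufficiently small depending on $\theta$.
\item[(iii)] $r=1$, $\frac{\partial f}{\partial x}(0)$ has an eigenvalue with positive real part, $\epsilon\leq1$, and $0<\Delta t\leq T\leq\theta_0\epsilon$.
\end{enumerate}
\end{theorem}

Together, the three theorems give the order of the critical horizon.

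\begin{corollary}\label{cor:order}
Let Assumptions \ref{asm:growth} and \ref{asm:mp} hold. If $r\geq2$, then for all sufficiently small $\epsilon$,
\begin{equation*}
\theta_0\,\epsilon^{1/(2r)}\leq T^*(\epsilon)\leq K\epsilon^{1/(2r)}.
\end{equation*}
If $r=1$, then $T^*(\epsilon)\leq K\epsilon$ for small $\epsilon$, and also $T^*(\epsilon)\geq\theta_0\epsilon$ when $\frac{\partial f}{\partial x}(0)$ has an eigenvalue with positive real part. For $r\neq2$, the same bounds hold if $T^*$ is defined using constant sampling only.
\end{corollary}

\subsection{Scope of the Assumptions}

Peaking \cite{peaking} does occur in our setting: the output derivatives can become large and displace $\eta$ by a large amount. Under linear growth, however, $\eta$ affects the cost only with weight $\epsilon$. The inequality $\epsilon|\xi|^2\leq\tau^2\sigma$ shows that this weight more than compensates for the peak, which is why strict feedback form is unnecessary.

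For local stability with constant sampling, no global condition is needed. Suppose that \eqref{eq:normal} holds with continuously differentiable data near an equilibrium at the origin, that $A(0)$ is invertible, and that $\frac{\partial f_0}{\partial\eta}(0)$ is Hurwitz. The linearization then satisfies both assumptions by Proposition \ref{prop:class}(b). Hence $\sr(\Phi(\Delta t))<1$ in the parameter ranges that Theorems \ref{thm:main} and \ref{thm:one} give for the linearization. The proof of Lemma \ref{lem:lin} is local, so RHC is locally exponentially stabilizing in those ranges.

\subsection{Consequences for Value Iteration}

Under Assumptions \ref{asm:growth} and \ref{asm:mp}, and for $\epsilon\leq\bar\epsilon$, the controller from the $k$-th update is stabilizing whenever $k\geq K\epsilon^{1/(2r)}/\Delta t$. If $r=1$, then $k\geq K\epsilon/\Delta t$ suffices. In particular, one update is enough when $\epsilon\leq\min\{\bar\epsilon,(\Delta t/K)^{2r}\}$. For $r\geq3$ the power $2r$ cannot be lowered. By Theorem \ref{thm:lower}(i), for each fixed $k$ and all small $\Delta t$, the $k$-th controller is destabilizing at $\epsilon=(k\Delta t/\theta_0)^{2r}$.

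\section{Examples}

\textbf{Linear systems}: The system with transfer function $(s+1)^{-3}$ is stable and has no zeros. Theorem \ref{thm:lower}(i) shows that RHC destabilizes it when $T=\theta_0\epsilon^{1/6}$, the ratio $\Delta t/T$ is fixed and $\epsilon$ is small.

For the chain $y^{(r)}=u$ with $r\geq3$, rescaling time gives \eqref{eq:chain} with $\gamma=T^{2r}/\epsilon$. By Lemma \ref{lem:chain}, every horizon below a fixed multiple of $\epsilon^{1/(2r)}$ then fails, for every constant sampling interval.

For $\dot y=u$, the plan is $y(t)=y_0\cosh((T-t)/\sqrt\epsilon)/\cosh(T/\sqrt\epsilon)$. Convexity of $\log\cosh$ gives $|y(t)|\leq|y_0|\cosh(T/\sqrt\epsilon)^{-t/T}$, so $T^*=0$. Thus the eigenvalue condition in Theorem \ref{thm:lower}(iii) cannot simply be dropped.

\textbf{Relative degree two with constant sampling}: The exponent $1/4$ in Theorem \ref{thm:main} cannot be improved over the whole class even if only constant sampling is allowed. For $y\in\R^2$, let $y^\perp$ be its rotation by $\pi/2$. Let $\varphi\colon[0,\infty)\to[0,1]$ be smooth, zero near $0$ and equal to $1$ on $[1,\infty)$. Consider
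\begin{equation}\label{eq:example}
\ddot y=\Sigma(y)^{1/2}u,\qquad
\Sigma(y)=I+\frac{\varphi(|y|)}{2|y|^2}\big(y^\perp y^\top+y(y^\perp)^\top\big).
\end{equation}
The eigenvalues of $\Sigma$ lie in $[1/2,3/2]$. The system is full-state linearizable with relative degree $(2,2)$, and it satisfies both assumptions.

\begin{proposition}\label{prop:example}
For each $\beta\in(0,1]$ there is $\theta_\beta>0$ such that RHC for \eqref{eq:example}, with $\Delta t=\beta T$, has unbounded trajectories for every $\epsilon>0$ and every $0<T\leq\theta_\beta\epsilon^{1/4}$.
\end{proposition}

Here a short horizon produces a restoring force with a tangential component, which drives the state along an expanding spiral. This is the instability that mechanics associates with circulatory forces.

\section{Conclusion}

For square MP systems satisfying Assumptions \ref{asm:growth} and \ref{asm:mp}, the critical horizon has order $\epsilon^{1/(2r)}$ when $r\geq2$. When $r=1$ it is at most of order $\epsilon$, and exactly of that order if the linearized drift is exponentially unstable. We have not determined the best constants. For $r=2$ with constant sampling, our lower bound concerns one system, and other systems may admit shorter horizons. Input constraints and global results under superlinear growth are also left open.

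\appendix

In Sections B to E below, Assumptions \ref{asm:growth} and \ref{asm:mp} hold and $\epsilon$ is sufficiently small. The required smallness never depends on $T$, the schedule or the state.

\subsection{Proof of Proposition \ref{prop:class}}

Let $\bar\xi=(\xi_{j,r_j})_j$, whose derivative is $v$, and put $\chi=\eta-\hat P(x)\bar\xi$. Then $|\chi-\eta|\leq C|\xi|$ and $\dot\chi=\hat d(x)-\big(\frac{d}{dt}\hat P(x)\big)\bar\xi$. In case (a), $\chi=\eta$. In both cases, since $|\dot x|\leq C(|x|+|u|)$,
\begin{equation*}
|\dot\chi-f_0(\chi)|\leq C|\xi|+C|\xi||u|/(1+|x|).
\end{equation*}
Using $|\chi|\leq C|x|$ and \eqref{eq:W0}, we obtain $\frac d{dt}W_0(\chi)\leq-c|\chi|^2+C|\chi||\xi|+C|\xi||u|$. By Young's inequality, a large multiple of $W_0(\chi)$ satisfies Assumption \ref{asm:mp}. \hfill$\square$

\subsection{Observability and Storage Functions}

The estimates in this section hold along all trajectories. On a time interval $\mathcal I$ of length $\tau_j$,
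\begin{equation}\label{eq:obs}
\tau_j\max_{\mathcal I}|z_j|^2\leq C\int_{\mathcal I}(y_j^2+\epsilon v_j^2)\leq C\int_{\mathcal I}(\ell+N).
\end{equation}
To see this, rescale $\mathcal I$ to unit length in \eqref{eq:fast}. The forced response is bounded by a multiple of the $L^2$ norm of the input. The free response is bounded by a multiple of the $L^2$ norm of its output, because $(F_j,H_j)$ is observable.

Choose $l_j$ so that $\tilde F_j=F_j-l_jH_j$ is Hurwitz, and let $Q_j$ solve $\tilde F_j^\top Q_j+Q_j\tilde F_j=-2I$. The function $U=\sum_j\tau_jz_j^\top Q_jz_j$ satisfies $cZ\leq U\leq CZ$. By \eqref{eq:fast}, \eqref{eq:compare} and $N\leq\tau\sigma+w$,
\begin{equation*}
\dot U\leq-\sigma+C(\ell+N)\leq-\sigma/2+C(\ell+w).
\end{equation*}
Next, $\epsilon|\xi||u|\leq\tau\sqrt{\sigma\ell}$ by \eqref{eq:compare}, so Assumption \ref{asm:mp} gives
\begin{equation}\label{eq:epsW}
\epsilon\dot W\leq-w+C\tau(\sigma+\ell),\qquad\epsilon W\leq L(w+\tau Z),\qquad w\leq L(\epsilon W+\tau Z).
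\end{equation}
Put $\Omega_\Lambda=U+\Lambda\epsilon W$. It follows that there is $C_0$, independent of $\Lambda$, such that for each $\Lambda\geq2C_0$ and all $\epsilon$ small enough depending on $\Lambda$,
\begin{equation}\label{eq:storage}
\dot\Omega_\Lambda\leq-\frac\sigma4-\frac\Lambda2w+C_0\ell.
\end{equation}
Also, $\Omega_\Lambda$ lies between two positive multiples of $N$, with constants depending only on $\Lambda$ and the system.

\subsection{Proofs of Lemmas \ref{lem:cost}--\ref{lem:step}}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
As in \cite{source}, we test a linearizing feedback. Choose $k_j$ with $F_j+G_jk_j$ Hurwitz, and apply $u=A^{-1}(v-b)$ with $\sqrt\epsilon\,v_j=k_jz_j$. Then $|z_j(t)|\leq Ce^{-ct/\tau_j}|z_j(0)|$ and $\ell\leq C(\sigma+w)$. In particular,
\begin{equation*}
\int_0^s\sigma\leq C\sum_j\min(s,\tau_j)|z_j(0)|^2.
\end{equation*}
By \eqref{eq:epsW}, $\epsilon\dot W\leq-w/2+C\tau\sigma$. Integrating this and using the other two inequalities in \eqref{eq:epsW} gives
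\begin{equation*}
\sup_tw(t)+\int_0^\infty w\leq C\big(w(0)+\tau Z(0)\big).
\end{equation*}
Hence $\int_0^sw\leq C\min(s,1)(w(0)+\tau Z(0))$. Since $\min(s,1)\tau_j\leq\min(s,\tau_j)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:plan}]
By Lemma \ref{lem:cost}, $\int_t^T\ell=V_{T-t}(x(t))\leq CN(t)$. Integrating \eqref{eq:storage} with $\Lambda=2C_0$ then gives \eqref{eq:bounded}.

Since tails of plans are plans, it suffices to prove \eqref{eq:terminal} for $t=0$ and $T\geq\tau$. Put $m=N(0)$, so that $N\leq Cm$ along the plan, and define
\begin{equation*}
\rho(s)=\int_{T-s}^T\ell=V_s(x(T-s)).
\end{equation*}
Let $\tau=D_1>D_2>\cdots$ be the distinct values among the $\tau_j$, and let $D_0=T$. For $i\geq1$ set
\begin{equation*}
a_i=\rho(D_i)/D_i,\qquad m_i=m+\sum_{1\leq k<i}a_k.
\end{equation*}
By \eqref{eq:obs},
\begin{equation}\label{eq:window}
|z_j|^2\leq C(a_k+m)\quad\text{on }[T-D_k,T],\quad\text{whenever }\tau_j=D_k.
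\end{equation}

Fix $i\geq1$, and let $D_i\leq s\leq D_{i-1}-D_i$. Lemma \ref{lem:cost} gives
\begin{equation*}
\rho(s)\leq C\sum_{\tau_j\leq D_i}\tau_j|z_j(T-s)|^2+Cs\sum_{\tau_j>D_i}|z_j(T-s)|^2+Csm.
\end{equation*}
For the first sum, apply \eqref{eq:obs} on $[T-s-\tau_j,T-s]\subset[0,T]$. This bounds it by $C(\rho(s+D_i)-\rho(s))+CD_im$. Each term of the second sum has $\tau_j\geq D_{i-1}\geq s$, so it is at most $Cm_i$ by \eqref{eq:window}. Therefore
\begin{equation*}
\rho(s)\leq C\big(\rho(s+D_i)-\rho(s)\big)+Csm_i.
\end{equation*}
With $\mu=C/(1+C)<1$, this implies $\rho(s)\leq\mu\rho(s+D_i)+sm_i$.

Let $n_i=\lfloor D_{i-1}/D_i\rfloor\geq1$, and apply the last inequality at $s=kD_i$ for $k=1,\dots,n_i-1$. Since $\rho$ is nondecreasing and $\sum_kk\mu^{k-1}<\infty$,
\begin{equation}\label{eq:hole}
a_i\leq\mu^{n_i-1}\rho(D_{i-1})/D_i+Cm_i.
\end{equation}
Note that $\mu^{n_i-1}D_{i-1}/D_i\leq\mu^{n_i-1}(n_i+1)\leq C$.

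For $i=1$, Lemma \ref{lem:cost} gives $\rho(T)\leq C\tau\sigma(0)+CTm$. Thus \eqref{eq:hole} yields $a_1\leq Ce^{-cT/\tau}\sigma(0)+Cm$. For $i\geq2$, we have $\rho(D_{i-1})=D_{i-1}a_{i-1}$, and \eqref{eq:hole} yields $a_i\leq Cm_i$. There are at most $q$ scales, so by induction every $a_i$ is at most $Ce^{-cT/\tau}\sigma(0)+Cm$. Evaluating \eqref{eq:window} at time $T$ proves \eqref{eq:terminal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
By Lemma \ref{lem:cost},
\begin{equation*}
V_\Delta(x(T))\leq C\min(\Delta,\tau)\sigma(T)+C\Delta\,w(T).
\end{equation*}
For the first term, integrate \eqref{eq:terminal} over $t\in[0,\min(\Delta,\tau)]$, where $T-t\geq T/2\geq\tau$. For the second, integrate $w(T)\leq CN(t)$ over $t\in[0,\Delta]$. This gives
\begin{equation*}
V_\Delta(x(T))\leq C\int_0^\Delta\big(e^{-cT/\tau}\sigma+N\big)dt.
\end{equation*}
Now use $N\leq\tau\sigma+w$ and \eqref{eq:shift}.
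\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The constants $C_0$ and $C_1$ are now fixed. Choose $\Lambda\geq2C_0$ with $\Lambda/2\geq2C_0C_1+1$. Then choose $K\geq2$ large and $\bar\epsilon$ small, so that \eqref{eq:storage} holds and $2C_0C_1\alpha\leq1/8$ whenever $T\geq K\tau$.

The function $Y=2C_0V_T+\Omega_\Lambda$ satisfies $cN\leq Y\leq CN$. By Lemma \ref{lem:step} and \eqref{eq:storage}, along any plan,
\begin{equation}\label{eq:decrease}
Y(x(\Delta))-Y(x(0))\leq-\int_0^\Delta\big(C_0\ell+\sigma/8+w\big)dt,\qquad0<\Delta\leq T.
\end{equation}
Let $t\leq t'$ be any two times along the closed loop. Use \eqref{eq:bounded} from $t$ until $t'$ or the next sampling time, whichever comes first. Use \eqref{eq:decrease} on each later interval, including the incomplete last one. This gives
\begin{equation}\label{eq:closed}
N(t')+\int_t^{t'}(\sigma+w+\ell)\leq CN(t).
\end{equation}
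Since $N\leq\sigma+w$, it follows that
\begin{equation*}
(t'-t)N(t')\leq C\int_t^{t'}N\leq C^2N(t).
\end{equation*}
Thus $N$ at least halves over every interval of length $2C^2$. Together with \eqref{eq:closed}, this gives $N(t)\leq M^2e^{-2\lambda t}N(0)$ for suitable $M,\lambda>0$. Then \eqref{eq:ges} follows from \eqref{eq:compare}.

For \eqref{eq:perf}, sum Lemma \ref{lem:step} over the schedule to get
\begin{equation*}
\int_0^\infty\ell\leq V_T(x_0)+C_1\alpha\int_0^\infty\sigma+C_1\int_0^\infty w.
\end{equation*}
By \eqref{eq:closed}, $\int_0^\infty(\sigma+\ell)\leq CN(0)$. By \eqref{eq:epsW}, it follows that $\int_0^\infty w\leq C(w(0)+\tau N(0))$. The closed-loop cost is therefore at most $V_\infty(x_0)+C\alpha N(0)+Cw(0)$.

Finally, \eqref{eq:obs} and \eqref{eq:bounded}, applied to the first plan, give $Z(0)\leq CV_T(x_0)+C\tau N(0)$. For small $\tau$ this implies $N(0)\leq C(V_\infty(x_0)+w(0))$. Since $\alpha\leq2$, \eqref{eq:perf} follows after enlarging $M$. \hfill$\square$

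\subsection{Proof of Theorem \ref{thm:one}}

Here $\xi=y$. Let $K_0$ be the constant $K$ of Theorem \ref{thm:main}. It remains to treat $K\epsilon\leq T\leq K_0\sqrt\epsilon$, so $T$ is small when $\bar\epsilon$ is. Put $e(x)=|x|(|y|+T|x|)$.

\emph{Step 1: bounds along plans.} For $s\leq T$, the zero input gives $V_s(x_0)\leq Cs(|y_0|+T|x_0|)^2$. A plan of horizon $s$ therefore has
\begin{equation*}
\int_0^s|u|\leq(sV_s(x_0)/\epsilon)^{1/2}\leq C(|y_0|+T|x_0|).
\end{equation*}
Apply this and Gronwall's inequality to the tails of a plan of horizon $T$. For $t\leq t'\leq T$ we get
\begin{equation}\label{eq:onebound}
|x(t')|\leq C|x(t)|,\qquad|y(t')|\leq C(|y(t)|+T|x(t)|),\qquad e(t')\leq Ce(t).
\end{equation}

\emph{Step 2: a sharper cost bound.} Let $a=\min\{K_0^{-2},(2L)^{-2}\}$, and apply $u=-(as/\epsilon)A(x)^{-1}y_0$ on $[0,s]$. Then $|x(t)|\leq C|x_0|$ and
\begin{equation*}
y(t)=(1-ast/\epsilon)y_0+O(s|x_0|),\qquad0\leq ast/\epsilon\leq1.
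\end{equation*}
Hence $|y(t)|^2\leq(1-ast/\epsilon)|y_0|^2+Cs\,e(x_0)$. The input cost is at most $a^2L^2s^3|y_0|^2/\epsilon$. Adding the two contributions gives
\begin{equation}\label{eq:onecost}
\frac{V_s(x)}s\leq\Big(1-\frac{as^2}{4\epsilon}\Big)|y|^2+Cs\,e(x),\qquad0<s\leq T.
\end{equation}

\emph{Step 3: the terminal output.} Along a plan of horizon $T$, define
\begin{equation*}
\psi(s)=\frac1s\int_{T-s}^T\ell=\frac{V_s(x(T-s))}s.
\end{equation*}
This function is locally absolutely continuous on $(0,T]$, and $\liminf_{s\to0}\psi(s)\geq|y(T)|^2$. By \eqref{eq:onecost} and $\ell\geq|y|^2$, for almost every $s$,
\begin{equation*}
\psi'(s)=\frac{\ell(T-s)-\psi(s)}s\geq-Ce(T-s).
\end{equation*}
Integrating up to $s=T-t$ and using \eqref{eq:onebound} and \eqref{eq:onecost}, we obtain
\begin{equation}\label{eq:oneterminal}
|y(T)|^2\leq\Big(1-\frac{a(T-t)^2}{4\epsilon}\Big)|y(t)|^2+CTe(t),\qquad0\leq t\leq T.
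\end{equation}

\emph{Step 4: the change in $V_T$.} By \eqref{eq:onecost}, $V_\Delta(x(T))\leq\Delta(|y(T)|^2+CTe(T))$. Average \eqref{eq:oneterminal} and $e(T)\leq Ce(t)$ over $t\in[0,\Delta]$, and substitute into \eqref{eq:shift}:
\begin{equation*}
V_T(x(\Delta))-V_T(x(0))\leq\int_0^\Delta\Big[-\epsilon|u|^2-\frac{a(T-t)^2}{4\epsilon}|y|^2+CTe\Big]dt.
\end{equation*}
On $[0,\Delta/2]$ we have $T-t\geq T/2$. Using \eqref{eq:onebound} with $t'=t+\Delta/2$ for the other half of the interval gives
\begin{equation*}
\int_0^\Delta(T-t)^2|y|^2\geq cT^2\int_0^\Delta|y|^2-CT^4\int_0^\Delta|x|^2.
\end{equation*}
Also, $T^4|x|^2/\epsilon\leq K_0^2Te$. Writing $\Gamma=T/\epsilon$, we conclude that for some $c_2>0$,
\begin{equation}\label{eq:onestep}
\frac{V_T(x(\Delta))-V_T(x(0))}T\leq\int_0^\Delta\big[-|u|^2/\Gamma-c_2\Gamma|y|^2+Ce\big]dt.
\end{equation}

\emph{Step 5: a Lyapunov function.} Fix $\Lambda>0$ with $\Lambda^2L^2\leq2c_2$, and let $Y=V_T/T+\Lambda W$. For small $T$, Young's inequality gives
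\begin{equation*}
\Lambda L|y||u|\leq|u|^2/\Gamma+c_2\Gamma|y|^2/2,\qquad Ce\leq\Lambda|x|^2/2+C'|y|^2,
\end{equation*}
where $C'$ depends only on the system. By \eqref{eq:onestep} and Assumption \ref{asm:mp}, there is therefore $K$ such that, for $\Gamma\geq K$,
\begin{equation*}
Y(x(\Delta))-Y(x(0))\leq-\frac\Lambda2\int_0^\Delta|x|^2,\qquad0<\Delta\leq T.
\end{equation*}
Step 1 shows that $Y\leq C|x|^2$. For a lower bound, note that along a plan $|y_0|\leq|y(t)|+CT|x_0|+C\sqrt T\|u\|$, and that $T\|u\|^2\leq K_0^2V_T(x_0)/T$. Squaring and averaging over $[0,T]$ gives
\begin{equation*}
|y_0|^2\leq CV_T(x_0)/T+CT^2|x_0|^2.
\end{equation*}
With Assumption \ref{asm:mp}, this yields $Y\geq c|x|^2$ for small $T$.

We can now argue as for \eqref{eq:closed}, using \eqref{eq:onebound} on the first interval. The closed loop satisfies $|x(t')|^2+\int_t^{t'}|x|^2\leq C|x(t)|^2$ for all $t\leq t'$. Exponential decay follows as before. \hfill$\square$

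\subsection{Proofs of Lemmas \ref{lem:lin}--\ref{lem:chain} and Theorem \ref{thm:lower}}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
In this proof constants may depend on $\epsilon$, $T$ and the schedule. Let $J$ and $J_{\rm lin}$ be the costs for the system and its linearization, with minimizers $u^*$ and $u_{\rm lin}$. Comparison with the zero input gives $\|u^*\|,\|u_{\rm lin}\|\leq C|x_0|$.

By Gronwall's inequality, uniformly over inputs obeying this bound, the nonlinear and linear trajectories are $O(|x_0|)$ and differ by $o(|x_0|)$. Hence $J=J_{\rm lin}+o(|x_0|^2)$ on these inputs, and
\begin{equation*}
\epsilon\|u^*-u_{\rm lin}\|^2\leq J_{\rm lin}(u^*)-J_{\rm lin}(u_{\rm lin})\leq o(|x_0|^2).
\end{equation*}
This proves the first claim.

Over one period of the schedule, the closed loop thus maps $x$ to $x^+=\Pi x+o(|x|)$, where $\Pi=\Phi(\Delta_k)\cdots\Phi(\Delta_1)$. We use the usual Chetaev argument, which does not require this map to be continuous. Choose $a\in(1,\sr\Pi)$ different from the modulus of every eigenvalue. Split $x=x_u+x_s$ along the spectral subspaces for eigenvalues of modulus above and below $a$, and put
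\begin{equation*}
Q(x)=\sum_{i\geq1}a^{2i}|\Pi^{-i}x_u|^2-\sum_{i\geq0}a^{-2i}|\Pi^ix_s|^2.
\end{equation*}
Then $Q(\Pi x)=a^2(Q(x)+|x_u|^2+|x_s|^2)$, so $Q(x^+)\geq a^2Q(x)$ in a fixed ball about the origin. There are arbitrarily small states with $Q>0$, and trajectories starting from them leave this ball.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
By Lemma \ref{lem:lin} and homogeneity, \eqref{eq:bounded} also holds for plans of the linearization. We work with the linearization, using the time $s=t/\tau\in[0,\theta]$, the input $\nu=\sqrt\epsilon\,u$, and the state $\zeta$ with components
\begin{equation*}
\zeta_j=(\tau_j/\tau)^{1/2}z_j,\qquad\zeta_\eta=(\epsilon/\tau)^{1/2}\eta.
\end{equation*}
Then $|\zeta|^2=N/\tau$, and the cost is $\tau\int_0^\theta(|y|^2+|\nu|^2)ds$. By \eqref{eq:bounded},
\begin{equation}\label{eq:zeta}
\max_s|\zeta(s)|+\|\nu\|\leq C|\zeta(0)|.
\end{equation}
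Let $S=\{j:r_j=r\}$, and note that $\zeta_S=z_S$.

Fix $\zeta(0)$ and let $\epsilon\to0$ along a subsequence on which $\nu$ converges weakly in $L^2$, say to $\bar\nu$. Since $\sqrt\epsilon|x|\leq\sqrt\tau|\zeta|\to0$ uniformly, $\sqrt\epsilon\,v$ converges weakly to $A(0)\bar\nu$. For $j\notin S$ we have $\tau_j/\tau\to0$, so \eqref{eq:zeta} gives
\begin{equation*}
\sqrt\epsilon\,v_j=(\tau_j/\tau)^{1/2}\frac{d\zeta_{j,r_j}}{ds}\to0
\end{equation*}
in the sense of distributions. Hence $A(0)\bar\nu=E\omega$ for some $\omega\in L^2$. By \eqref{eq:fast}, $z_S$ converges uniformly to the state of $d^r\bar y/ds^r=\omega$, started at $z_S(0)$.

To identify $\omega$, take any $\tilde\omega\in L^2$. Drive the linearization from the zero state with the input $\tilde\nu$ for which $\sqrt\epsilon\,\tilde v=E\tilde\omega$. Then $\tilde\xi_j=0$ for $j\notin S$, and $\tilde z_S$ does not depend on $\epsilon$. Moreover,
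\begin{equation*}
\sqrt\epsilon|\tilde\xi|\leq\tau|\tilde z_S|,\qquad
\Big|\frac d{ds}\sqrt\epsilon\,\tilde\eta\Big|\leq C\tau\big(\sqrt\epsilon|\tilde x|+|\tilde\omega|\big).
\end{equation*}
By Gronwall's inequality, $\sqrt\epsilon\,\tilde x\to0$ uniformly. Therefore $\tilde\nu\to A(0)^{-1}E\tilde\omega$ strongly in $L^2$. The optimality condition $\int_0^\theta(y^\top\tilde y+\nu^\top\tilde\nu)ds=0$ passes to the limit and gives
\begin{equation*}
\int_0^\theta\big(\bar y^\top\tilde y_S+\omega^\top R\tilde\omega\big)ds=0.
\end{equation*}
Thus $\omega$ is the unique minimizer of $\int_0^\theta(|\bar y|^2+\omega^\top R\omega)ds$. In particular, the limit of $z_S$ is independent of the subsequence and depends only on $z_S(0)$.

In the coordinates $\zeta$, the matrices $\Phi(\beta_iT)$ are bounded by \eqref{eq:zeta}. We have shown that each of their limit points is block triangular, with the transition matrix of the limit problem as its $S$-block. An orthogonal change of $\bar y$ which diagonalizes $R$ splits that problem into scalar ones. After time is rescaled to $[0,1]$, the problem belonging to $R_1$ is \eqref{eq:chain}. These changes of coordinates do not depend on $\beta_i$. So every limit point of the product has the eigenvalues of $\Psi_\gamma(\beta_k)\cdots\Psi_\gamma(\beta_1)$ among its own. The claim follows from continuity of the spectral radius.
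\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
The dynamics and the optimality condition for \eqref{eq:chain} are
\begin{equation*}
\dot p=\delta(Fp+G\omega/\gamma),\qquad
\frac{\omega(t)}\gamma=-\int_t^1\frac{(s-t)^{r-1}}{(r-1)!}\,p_1(s)\,ds.
\end{equation*}
Hence $|\dot p|\leq C\delta\max_{[0,1]}|p|$, and so $p(t)=p(0)+O(\delta|p(0)|)$ for small $\delta$. Substituting this back gives
\begin{equation*}
\dot p(t)=\delta\Big(F-\frac{(1-t)^r}{r!}GH\Big)p(0)+O(\delta^2|p(0)|).
\end{equation*}
Integrating over $[0,\beta]$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use the fact that $\sr(I+sB)>1$ for all $s>0$ whenever $B$ has an eigenvalue with positive real part.

(i) The eigenvalues of $F-\kappa GH$ are the $r$-th roots of $-\kappa$. One of them has real part $\kappa^{1/r}\cos(\pi/r)>0$. The values $\kappa(\beta)$ lie in the compact interval $[1/(r+1)!,1/r!]$. Lemma \ref{lem:chain} therefore gives $\gamma_0>0$ such that $\sr\Psi_\gamma(\beta)>1$ for all $\gamma\leq\gamma_0$ and all $\beta$. Take $\theta_0^{2r}=R_1\gamma_0$, and apply Lemmas \ref{lem:limit} and \ref{lem:lin}.

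(ii) Let $\beta_1=1$ and $\beta_2=1/2$, so that $\kappa_1:=\kappa(\beta_1)=1/6$ and $\kappa_2:=\kappa(\beta_2)=7/24$. Put $n_i=\lfloor\pi/(2\delta\beta_i\sqrt{\kappa_i})\rfloor$. In the coordinates of Lemma \ref{lem:chain}, as $\delta\to0$,
\begin{equation*}
\Psi_\gamma(\beta_i)^{n_i}\to\exp\Big(\frac\pi{2\sqrt{\kappa_i}}(F-\kappa_iGH)\Big)
=\begin{bmatrix}0&1/\sqrt{\kappa_i}\\-\sqrt{\kappa_i}&0\end{bmatrix}.
\end{equation*}
The product of these two limits is diagonal, with spectral radius $\sqrt{\kappa_2/\kappa_1}=\sqrt7/2>1$. Hence $\sr(\Psi_\gamma(\beta_2)^{n_2}\Psi_\gamma(\beta_1)^{n_1})>1$ for all small $\gamma$. Choose $\theta_0$ accordingly. Lemmas \ref{lem:limit} and \ref{lem:lin} then apply to the schedule that alternates $n_1$ intervals of length $T$ with $n_2$ intervals of length $T/2$.

(iii) Write the linearization as $\dot x=\mathsf Ax+\mathsf Bu$, $y=\mathsf Hx$. Its optimal input satisfies
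\begin{equation*}
u(t)=-\frac1\epsilon\int_t^T\mathsf B^\top e^{\mathsf A^\top(s-t)}\mathsf H^\top y(s)\,ds.
\end{equation*}
For $T\leq\theta_0\epsilon\leq\theta_0\leq1$, this gives $|u|\leq C\theta_0\max_{[0,T]}|x|$. For small $\theta_0$ it follows that $x(t)=x_0+O(\theta_0|x_0|)$ on $[0,T]$. Thus $\Phi(\Delta t)=I+\Delta t(\mathsf A+O(\theta_0))$. If $\theta_0$ is small enough, this matrix has spectral radius greater than one, and Lemma \ref{lem:lin} applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:example}}

Constants here may depend on $\beta$. Write $A=\Sigma^{1/2}$, measure time in units of $T$, and put $\omega=T^2u$ and $\delta=T^2/\sqrt\epsilon$. A plan then minimizes
\begin{equation*}
J(\omega)=\delta^2\|y\|^2+\|\omega\|^2,\qquad y''=A(y)\omega\quad\text{on }[0,1].
\end{equation*}
Let $p=(p_1,p_2)=(y(0),y'(0)/\delta)$. Identify $\R^2$ with $\mathbb C$, so that $\Sigma(y)y=(1+i/2)y$ for $|y|\geq1$. Let $\mu$ be the square root of $-\kappa(\beta)(1+i/2)$ with positive real part, and set $p_\pm=p_1\pm p_2/\mu$. Define
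\begin{equation*}
\mathcal K=\{p:|p_-|\leq|p_+|/2,\ |p_+|\geq8\}.
\end{equation*}
On $\mathcal K$ we have $|p_1|\geq|p_+|/4\geq\max(2,c|p|)$. Let $p\in\mathcal K$, and let $\delta$ be small.

The free motion is $y^0(t)=p_1+\delta tp_2$, and $\max|y-y^0|\leq C\|\omega\|$ for every input. For a minimizer, $J(\omega)\leq J(0)$ implies $\|\omega\|^2\leq2\delta^2\|y^0\|\|y-y^0\|$. Hence $\|\omega\|\leq C\delta^2|p|$. The input
\begin{equation*}
\bar\omega(t)=-\tfrac12\delta^2(1-t)^2A(p_1)p_1
\end{equation*}
obeys a bound of the same form.

For any input obeying such a bound, $y(t)=p_1+O(\delta|p|)$. Since $|\partial A/\partial y|\leq C/|y|$ for $|y|\geq1$, we also have $A(y(t))=A(p_1)+O(\delta)$. Substituting $y(t)-y^0(t)=\int_0^t(t-s)A(y(s))\omega(s)ds$ into the cost gives
\begin{equation*}
J(\omega)-J(0)=\|\omega-\bar\omega\|^2-\|\bar\omega\|^2+O(\delta^5|p|^2).
\end{equation*}
Comparison with $\bar\omega$ shows that every minimizer satisfies $\|\omega-\bar\omega\|=O(\delta^{5/2}|p|)$. The state $\hat p$ at time $\beta$ is therefore
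\begin{equation*}
\hat p_1=p_1+\delta\beta p_2+O(\delta^2|p|),\qquad
\hat p_2=p_2+\delta\beta\mu^2p_1+O(\delta^{3/2}|p|).
\end{equation*}
It follows that $\hat p_\pm=(1\pm\delta\beta\mu)p_\pm+O(\delta^{3/2}|p_+|)$. For all sufficiently small $\delta$,
\begin{equation*}
|\hat p_+|\geq(1+c\delta)|p_+|,\qquad
|\hat p_-|\leq\big(\tfrac12+C\delta^{3/2}\big)|p_+|\leq\tfrac12|\hat p_+|.
\end{equation*}
So $\mathcal K$ is invariant at the sampling times, and $|p_+|$ grows geometrically on it. Since $\delta=(T/\epsilon^{1/4})^2$, the proposition follows. \hfill$\square$

\end{document}
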